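# Emulating Memoryless Random Access with Finite Batteries in Wireless Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random access policies for wireless control are commonly certified under the hypothesis that packet receptions are i.i.d. An energy harvesting sensor appears to violate this hypothesis, because its battery has memory. We ask whether it must. The sensors observe independent, stationary, finite-state Markov energy sources with known laws and rational outputs, and start with full batteries. We show that a finite battery can reproduce the transmission process of a memoryless, channel-aware rule exactly and forever if the mean and peak access probabilities of the rule lie below two explicit thresholds. No battery can do so if either threshold is exceeded. For i.i.d. harvesting, under a nondegeneracy condition and with slack in the peak constraint, the capacity needed at distance $\delta$ from the mean threshold is $\Theta(\delta^{-1/2})$. If the probabilities of $n$-slot events may be inflated by a factor $C\exp(\epsilon n)$, the peak constraint disappears, and capacity $O(\log(1/\epsilon))$ suffices below a third threshold. Below it, one battery feedback policy stabilizes in mean square all linear plants, of any dimension, that the memoryless rules certify with a given margin. On an ideal link this threshold cannot be improved.

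**Index Terms.** Energy harvesting, networked control systems, random access, catalytic stochastic dominance.

## I. Introduction

Much of the theory of control over lossy links assumes independent packet losses. For sensors with a permanent power supply, random access produces such losses: each sensor looks at its current channel and tosses a coin. A control requirement then reduces to one reception probability per plant [2]. Energy harvesting complicates this picture. Every transmission drains the battery and affects later decisions.

Calvo-Fullana, Antón-Haro, Matamoros and Ribeiro [1] carry the design of [2] over to energy harvesting sensors. They optimize over memoryless access rules whose mean consumption is at most the mean harvest, and give a battery-driven algorithm for meeting the required reception probabilities in time average. However, the result that turns reception probabilities into control performance [1, Proposition 1] assumes i.i.d. receptions. This suggests a question which, to our knowledge, has not been asked. *Can a sensor with a finite battery make that assumption true, by transmitting exactly as a sensor with a permanent supply would?*

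Existing results on energy harvesting do not answer it. An unbounded battery can follow an i.i.d. codeword outside a vanishing fraction of slots [4], and large finite batteries can approach optimal time-average utilities [5], [6]. Mean-square stability depends on exponentially rare loss patterns, which such guarantees do not control. Watkins et al. [3] model the battery memory explicitly for one loop. They obtain an exact stability test for a given policy, show that greedy transmission suffices for scalar plants, and propose dwell-time policies for vector plants.

In this paper, we answer the question for Markov harvesting, up to cases of equality. Exact emulation is governed by a bound on the mean access probability and a second bound on its peak (Theorem 4). For nondegenerate i.i.d. harvesting, we determine the order of the least capacity near the first bound, over all policies (Theorem 5). We then find the threshold for a multiplicative form of approximate emulation (Theorem 6). This gives a stability guarantee for networks of vector plants (Theorem 7). It also identifies the quantity that should replace the mean harvest in [1] if the guarantee is to hold for all plants and links (Proposition 8).

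Two earlier ideas are central to our construction. Li, Khisti and Mahajan [7] hide an i.i.d. household load by keeping the conditional law of a battery invariant, so that the grid sees an i.i.d. sequence with the same law as the load. We borrow this invariance principle. The second idea is catalytic stochastic dominance [8], [9]. If the normalized cumulant generating functions of bounded variables $X$ and $Y$ are strictly ordered on the extended real line, then $X+Z$ dominates $Y+Z$ for some independent bounded $Z$. Here the battery is the catalyst $Z$, and we build it with polynomial multipliers, as Turgut [10] does for entanglement catalysts. For i.i.d. harvesting and a rule that ignores the channel, the sufficiency part of Theorem 4 essentially follows by combining these two ideas. Markov sources, the peak constraint, the capacity bounds and the stability results go beyond them.

Section II gives the model, and Section III defines emulation and derives necessary conditions. Section IV constructs the exact policy and sizes its battery. Section V treats approximate emulation and stability. Section VI contains examples, and Section VII concludes.

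## II. System Model

### A. Control Model

There are $M$ plants with deterministic initial states and dynamics

$$
x_i[t+1]=\begin{cases}A_{c,i}x_i[t]+w_i[t],&\gamma_i[t]=1,\\ A_{o,i}x_i[t]+w_i[t],&\gamma_i[t]=0.\end{cases}
$$

Here $\gamma_i[t]$ indicates a successful reception, and the noise $w_i[t]$ is i.i.d. with zero mean and covariance $\Sigma_i$.

### B. Communication Model

Sensor $i$ observes an i.i.d. channel state $h_i[t]$ and makes an access decision $a_i[t]\in\{0,1\}$. Its *on-air signal* $o_i[t]$ equals $h_i[t]$ if $a_i[t]=1$, and equals an idle symbol otherwise. Receptions are determined by the current on-air signals and fresh randomness, with

$$
\Pr\big(\gamma_i[t]=1\mid o_1[t],\dots,o_M[t]\big)=a_i[t]\,q(h_i[t])\prod_{j\ne i}\big(1-q_ca_j[t]\big),
$$

where $q$ is the decoding function and $q_c$ the collision probability.

### C. Energy Model

The energy source of sensor $i$ is a stationary, irreducible, finite-state Markov chain $\xi_i[t]$. The harvest in slot $t$ is $e_i[t]=\mathsf e_i(\xi_i[t+1])$, where $\mathsf e_i$ takes nonnegative rational values. A transmission costs one unit. With battery capacity $B_i$, every policy must satisfy

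$$
a_i[t]\le b_i[t],\qquad b_i[t+1]=\min\{b_i[t]-a_i[t]+e_i[t],\,B_i\},\qquad b_i[0]=B_i. \tag{1}
$$

Thus we debit the actual transmission, whereas [1] debits its probability.

All sources, channel processes, noises and random seeds are mutually independent. A policy is *local* if $a_i[t]$ depends only on private randomness and on $h_i$ and $\xi_i$ up to time $t$.

### D. Control Performance

A *rule* is a function $z_i(h)\in[0,1]$, with mean and peak

$$
\alpha_i=\mathbb E\,z_i(h_i)\in(0,1),\qquad \bar z_i=\operatorname{ess\,sup}z_i(h_i).
$$

A sensor with unlimited energy follows it by transmitting with probability $z_i(h_i[t])$, independently in each slot. Its on-air signal is then i.i.d., with a law that we call $Q_i$. If all sensors do this, $\gamma_i[t]$ is i.i.d. Bernoulli with parameter

$$
p_i=\mathbb E[q(h_i)z_i(h_i)]\prod_{j\ne i}(1-q_c\alpha_j).
$$

We say that the rules *certify* plant $i$ at rate $\rho_i<1$ if, for some $P_i\succ0$,

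$$
p_iA_{c,i}^TP_iA_{c,i}+(1-p_i)A_{o,i}^TP_iA_{o,i}\preceq\rho_iP_i. \tag{2}
$$

With i.i.d. receptions and $V_i(x)=x^TP_ix$, this gives the performance requirement of [1], [2]:

$$
\mathbb E\big[V_i(x_i[t+1])\mid x_i[t]\big]\le\rho_iV_i(x_i[t])+\operatorname{tr}(P_i\Sigma_i). \tag{3}
$$

## III. Memoryless Access with Energy Harvesting

We omit the sensor index when discussing one sensor. Let $\mathcal L_{t,n}$ be the law of $(o[t],\dots,o[t+n-1])$. A policy *emulates $z$ exactly* if $\mathcal L_{t,n}=Q^n$ for all $t,n$. It *$\epsilon$-emulates $z$* if, for some $C<\infty$,

$$
\mathcal L_{t,n}\le C\exp(\epsilon n)\,Q^n\quad\text{as measures, for all }t,n. \tag{4}
$$

Condition (4) constrains every event, however rare.

Let the source have transition matrix $\Pi$ and stationary row vector $\mu$. As in effective bandwidth theory [15], define for $s>0$

$$
K(s)_{jl}=\Pi_{jl}\,s^{\mathsf e(l)}.
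$$

Let $m(s)$ be the Perron root of $K(s)$. Let $u(s)$ and $r(s)$ be its positive left and right eigenvectors, normalized by $u\mathbf 1=\mu r=1$. The Perron root is simple, so these functions are algebraic and real analytic on $(0,\infty)$. We have $m(1)=1$, $u(1)=\mu$ and $m'(1)=\mathbb Ee$. For i.i.d. harvesting, $m(s)=\mathbb Es^e$.

The harvest $S$ over $n$ consecutive slots satisfies $\mathbb Es^S=\mu K(s)^n\mathbf 1$. Comparing $\mathbf 1$ with $r(s)$ gives a constant $C_s$ such that

$$
C_s^{-1}m(s)^n\le\mathbb Es^S\le C_s\,m(s)^n. \tag{5}
$$

Put $\psi(s)=(m(s)-1)/(s-1)$, with $\psi(1)=\mathbb Ee$. Our three thresholds are

$$
\eta=\inf_{s>0}\psi(s),\qquad \zeta=\inf_{s\ge1}\frac{m(s)}{s},\qquad \eta^-=\inf_{0<s\le1}\psi(s).
$$

They satisfy $\eta\le\eta^-\le\mathbb Ee$ and $\min\{\eta,1\}\le\zeta\le1$. The energy constraint $\alpha\le\mathbb Ee$ of [1] tests $\psi$ at the single point $s=1$.

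The generating function of one access decision under the rule is $\ell(s)=1-\alpha+\alpha s$, and

$$
m(s)-\ell(s)=(s-1)\big(\psi(s)-\alpha\big). \tag{6}
$$

**Lemma 1.** *Suppose that $\alpha>\eta$ or $\bar z>\zeta$. There is a constant $c>0$, independent of $B$ and of the policy, such that $\mathcal L_{t,n}$ and $Q^n$ are at total variation distance at least $\exp(-cn)$ whenever $n\ge c(B+1)$.*

*Proof.* Let $N$ be the number of transmissions in the window and $S$ its harvest. By (1), $N\le B+S$. Under $Q^n$, the mean of $s^N$ is $\ell(s)^n$. Below, $c$ is sufficiently large and $n\ge c(B+1)$.

If $\alpha>\eta$, choose $s\ne1$ with $\psi(s)<\alpha$. When $s>1$, (6) gives $m<\ell$, so

$$
\mathbb Es^N\le C_ss^Bm^n\le\ell^n/2.
$$

Since $0\le s^N\le s^n$, the distance is at least $(\ell/s)^n/2$. When $s<1$, we have $m>\ell$, so

$$
\mathbb Es^N\ge C_s^{-1}s^Bm^n\ge2\ell^n. \tag{7}
$$

Since $0\le s^N\le1$, the distance is at least $\ell^n$.

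If $\bar z>\zeta$, choose $s\ge1$ and $z_0$ with $m(s)/s<z_0<\bar z$. The set $H=\{h:z(h)>z_0\}$ has positive probability. Consider the event that every slot of the window carries a transmission with channel state in $H$. Its $Q^n$-probability is at least $(z_0\Pr(H))^n$. The channel and the source are independent, so its actual probability is at most

$$
\Pr(H)^n\Pr(S\ge n-B)\le\Pr(H)^nC_ss^B(m/s)^n\le\tfrac12\big(z_0\Pr(H)\big)^n.\qquad\blacksquare
$$

The proof uses nothing about the policy except $N\le B+S$. It therefore covers sensors that exchange messages or know the future. At $t=0$ it also covers an unbounded battery with initial charge $B$.

## IV. Exact Emulation Algorithm

The sensor will maintain a virtual level $v[t]\le b[t]$. It will randomly write off virtual energy so that its past transmissions reveal nothing about the pair $(v[t],\xi[t])$.

Choose a positive integer $k$ such that $k\mathsf e$ is integer valued, and write $s=y^k$. A row vector $f$ of polynomials in $y$ with nonnegative coefficients represents a measure on pairs (level, source state). The mass $f(v,j)$ is the coefficient of $y^{kv}$ in entry $j$. Multiplication by $s$ raises the level by one, and multiplication by $K$ performs one step of harvesting.

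Suppose two such vectors $F$ and $F'$ agree at $y=1$. The coefficients of $(F-F')/(y-1)$ are then the differences of their upper tail masses. If these are nonnegative, the quantile coupling in each source state gives a randomized map that sends $F$ to $F'$, keeps the source state, and never raises the level. We call it the *lowering* from $F$ to $F'$.

A *certificate* is a pair $(f,g)$ of polynomial row vectors, both equal to $\mu$ at $y=1$, such that

$$
f,\qquad g-\bar zsf,\qquad \frac{g-\ell f}{y-1},\qquad \frac{fK-g}{y-1} \tag{8}
$$

all have nonnegative coefficients. The two quotients are polynomials because their numerators vanish at $y=1$.

> **Algorithm 1: Exact emulation.**
>
> **Initialize:** Draw $v[0]$ so that $(v[0],\xi[0])$ has law $g$.
>
> **Step 1:** With $(v,j)=(v[t],\xi[t])$, transmit with probability $z(h[t])\,f(v-1,j)/g(v,j)$.
>
> **Step 2:** After a transmission, subtract one from the virtual level. Otherwise, apply the lowering from $g-\alpha sf$ to $(1-\alpha)f$.
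>
> **Step 3:** Add $e[t]$ and apply the lowering from $fK$ to $g$. Call the result $v[t+1]$ and repeat.

### A. Energy Causality

**Proposition 2.** *If $(f,g)$ is a certificate and $B\ge(\deg g)/k$, then Algorithm 1 satisfies (1) and emulates $z$ exactly.*

*Proof.* The first two conditions in (8) show that Step 1 uses a valid probability. Since $\alpha\le\bar z$, they also show that $g$ and $g-\alpha sf$ are nonnegative measures. The last two conditions supply the lowerings.

Assume inductively that $v[t]\le b[t]$, and that $(v[t],\xi[t])$ has law $g$ and is independent of the past on-air signals. Condition on those signals.

The probability of transmitting with channel state in $dh$, and of finishing Step 2 at $(v',j)$, is

$$
z(h)\Pr(dh)\,f(v',j).
$$

On the silent branch, the measure before Step 2 is $g-\alpha sf$, and after it is $(1-\alpha)f$. Hence $o[t]$ has law $Q$, and after Step 2 the pair (level, source state) has law $f$ independently of $o[t]$. By the Markov property, harvesting changes this law to $fK$, and the last lowering changes it to $g$.

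A transmission requires $f(v[t]-1,j)>0$, so $b[t]\ge v[t]\ge1$. Finally, $v[t+1]$ lies in the support of $g$, so

$$
v[t+1]\le\min\{v[t]-a[t]+e[t],\,B\}\le b[t+1].\qquad\blacksquare
$$

For i.i.d. harvesting the source state can be dropped. The same proof then applies with scalar $f,g$, with $\mu=1$, and with $m$ in place of $K$.

### B. Existence of a Certificate

We use two classical results.

- **Pólya's theorem** [11, Theorem 56]. If a real polynomial $F$ is positive on $(0,\infty)$, then $(1+y)^NF$ has nonnegative coefficients for all large $N$. If also $F(0)>0$, all coefficients up to its degree are positive for large $N$.
- **Puiseux's theorem.** An algebraic function of $s$ that is real analytic on $(0,\infty)$ is meromorphic at $0$ and at $\infty$ as a function of $s^{1/k}$, for a suitable integer $k$.

**Lemma 3.** *If $\alpha<\eta$ and $\bar z<\zeta$, a certificate exists for some $k$.*

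*Proof.* We first make the vectors (8) pointwise positive with algebraic $f,g$. We then pass to rational functions, and finally to polynomials.

*Algebraic solution.* Fix $\zeta'\in(\bar z,\zeta)$ and, for a positive integer $L$, put

$$
D(s)=\frac{\ell(s)+s^Lm(s)}{1+s^L}.
$$

We claim that, for some $L$ independent of $\alpha$,

$$
D(s)\ge\zeta's\quad\text{for all }s>0. \tag{9}
$$

Since $\ell\ge\min\{1,s\}$, $m(1)=1$ and $\zeta'<1$, both $\ell$ and $m$ exceed $\zeta's$ on some interval $[1-\tau,1+\tau]$. To its left, $D\ge s/(1+(1-\tau)^L)$. To its right, $D\ge\zeta s/(1+(1+\tau)^{-L})$. A large $L$ gives (9).

Take $(f,g)=(u,Du)$. Both equal $\mu$ at $y=1$. The vectors (8) become

$$
u,\qquad (D-\bar zs)u,\qquad \frac{s^LG}{1+s^L}\,u,\qquad \frac{G}{1+s^L}\,u,
$$

where

$$
G=\frac{m-\ell}{y-1}=(\psi-\alpha)(1+y+\dots+y^{k-1}). \tag{10}
$$

All their entries are positive for $y>0$.

*Rational solution.* Enlarge $k$ so that these functions are meromorphic in $y$ at $0$ and $\infty$. Put $\lambda=y/(1+y)$ and $\Delta=\lambda(1-\lambda)$. For a large integer $\nu$ and some $c,C>0$, the following hold.

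1. The entries of $\Delta^\nu f$ and $\Delta^\nu g$ are analytic in $\lambda$ on $[0,1]$.
2. Every entry of (8) is at least $c\Delta^\nu$.
3. As linear expressions in $(f,g)$, the vectors (8) have coefficients bounded by $C\Delta^{-\nu}/|2\lambda-1|$.

Let $F$ be an entry of $\Delta^\nu f$ or $\Delta^\nu g$. Hermite interpolation at $0$, $\frac12$ and $1$ gives a polynomial $F_0(\lambda)$ such that

$$
\frac{F-F_0}{(2\lambda-1)\Delta^{3\nu}}
$$

is continuous on $[0,1]$. Approximate this quotient uniformly within $\tau'$ by a polynomial, and solve back for $F$. Doing so for each entry gives $\hat f,\hat g$, each equal to $\Delta^{-\nu}$ times a polynomial vector in $\lambda$, with entrywise errors at most $\tau'|2\lambda-1|\Delta^{2\nu}$.

The values at $y=1$ are unchanged. By property 3, the entries of (8) change by $O(\tau'\Delta^\nu)$. By property 2, they remain positive for small $\tau'$.

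*Polynomial solution.* Multiply $\hat f$ and $\hat g$ by $y^\nu((1+y)/2)^N$. This preserves their values at $y=1$ and multiplies each vector in (8) by the same factor. For large $N$ it clears all denominators, and Pólya's theorem makes all coefficients nonnegative. ∎

**Theorem 4 (Exact Emulation).**

*(a) If $\alpha_i<\eta_i$ and $\bar z_i<\zeta_i$ for all $i$, there are finite capacities and local policies under which $(o_1[t],\dots,o_M[t])$ is i.i.d. with law $Q_1\otimes\dots\otimes Q_M$. Each $\gamma_i[t]$ is then i.i.d. Bernoulli$(p_i)$, and every certified plant satisfies (3) in every slot.*

*(b) If $\alpha_i>\eta_i$ or $\bar z_i>\zeta_i$, no policy emulates $z_i$ exactly, whatever the capacity.*

*Proof.* For (a), apply Lemma 3 and Proposition 2 to each sensor. Local policies make the sensors independent. Thus $\gamma_i[t]$ is independent of $x_i[t]$, and (2) gives (3). Part (b) follows from Lemma 1. ∎

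For a rule that ignores the channel, $\alpha<\eta$ implies the peak constraint. For opportunistic rules the peak constraint matters. If $\mathbb Ee<1$, then $m(s)/s$ decreases at $s=1$, so $\zeta<1$. A rule that transmits with certainty on good channels then cannot be emulated exactly, however little energy it uses.

### C. Battery Size

We now determine how the capacity grows as $\alpha$ approaches $\eta$. The upper bound uses Meissner's multiplier for quadratics [12], [13]. The lower bound compares small-deviation probabilities of the kind studied in [14]. Both ingredients are proved in the form we need.

**Theorem 5 (Battery Size).** *Let the harvest be i.i.d. Suppose that $\psi$ is not constant and attains its infimum at some $s_*\ne1$. Then $0<\eta<\zeta$. Fix $z_0\in(\eta,\zeta)$. There are $c_1,c_2>0$ such that, for all small $\delta>0$ and every rule with $\alpha=\eta-\delta$ and $\bar z\le z_0$, the infimum $B^*$ of capacities allowing exact emulation satisfies*

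$$
c_1\delta^{-1/2}\le B^*\le c_2\delta^{-1/2}.
$$

*Proof.* The function (10) is now the polynomial

$$
G_\delta(y)=\sum_{\nu\ge0}\big(\Pr(ke>\nu)-(\eta-\delta)\mathbb I\{\nu<k\}\big)y^\nu .
$$

The polynomial $G_0$ is nonzero, is nonnegative on $(0,\infty)$, and vanishes at $y_*=s_*^{1/k}$. Its coefficients are nonincreasing for $\nu<k$ and nonnegative afterwards, so they change sign at most twice. By Descartes' rule, $y_*$ is its only positive root, this root is exactly double, and the sign pattern is $+,-,+$.

Consequently $G_0(0)>0$, $\deg G_0\ge k$ and $0<\eta<1$. Also, $e$ takes values on both sides of $1$. For $s\ge1$ we have $m(s)/s\ge\eta+(1-\eta)/s$, and $m(s)/s\to\infty$. Hence $\zeta>\eta$.

*Upper bound.* For small $\delta>0$, $G_\delta$ has the same leading term as $G_0$, and $G_\delta\ge\delta$ on $(0,\infty)$. The double root therefore splits into a nonreal pair $\varrho\exp(\pm\mathrm i\phi)$, and

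$$
G_\delta=\big(1-2(y/\varrho)\cos\phi+(y/\varrho)^2\big)H_\delta .
$$

Here $H_\delta$ converges coefficientwise to a polynomial $H_0$ of the same degree that is positive on $[0,\infty)$. Evaluating at $y=\varrho\cos\phi$ gives $\delta\le C\sin^2\phi$. Thus $J=\lceil\pi/\phi\rceil=O(\delta^{-1/2})$.

The polynomial

$$
T(y)=\sum_{\nu=0}^{J-2}\sin((\nu+1)\phi)\,(y/\varrho)^\nu \tag{11}
$$

has positive coefficients. Its product with the quadratic factor is

$$
\sin\phi-\sin(J\phi)\,(y/\varrho)^{J-1}+\sin((J-1)\phi)\,(y/\varrho)^J,
$$

which has nonnegative coefficients.

Choose $L$ so that (9) holds with some $\zeta'>z_0$, and put

$$
F_\delta=\ell+s^Lm-z_0s(1+s^L)=F_0+\delta(1-s).
$$

The polynomial $F_0$ is positive on $[0,\infty)$ and has degree greater than $k$ in $y$. By Pólya's theorem and continuity, one fixed $N$ gives $(1+y)^NF_\delta$ and $(1+y)^NH_\delta$ positive coefficients for all small $\delta$.

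Let $Z$ be $(1+y)^NT$, scaled so that $Z(1)=1/2$. Take $f=(1+s^L)Z$ and $g=(\ell+s^Lm)Z$. The expressions (8) are

$$
f,\qquad ZF_\delta+(z_0-\bar z)sf,\qquad s^LZG_\delta,\qquad ZG_\delta .
$$

So $(f,g)$ is a certificate of degree $J+O(1)$, and Proposition 2 applies.

*Lower bound.* Suppose some policy emulates the rule exactly with capacity $B$. Then $a[t]$ is i.i.d. Bernoulli$(\eta-\delta)$.

Let $\theta=\log s_*$. When $\alpha=\eta$ we have $m-\ell=(y-1)G_0$. Hence the cumulant generating function of $e$, minus that of a Bernoulli$(\eta)$ variable, has a zero of order exactly two at $\theta$ and has the sign of $\theta$ nearby. Tilt both laws by the density $x\mapsto s_*^x/m(s_*)$. The tilted laws have a common mean $\hat\alpha$ and different variances. The harvest has the larger variance exactly when $\theta>0$. Define

$$
(X,Y)=\begin{cases}(e-\hat\alpha,\ a-\hat\alpha),&\theta>0,\\ (\hat\alpha-a,\ \hat\alpha-e),&\theta<0.\end{cases}
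$$

Under the tilted laws, marked by tildes, $X$ and $Y$ are centered, are bounded by some $d$, and have variances $\sigma_X^2>\sigma_Y^2>0$. In the actual system, (1) gives $\sum X\ge\sum Y-B$ over every interval of slots.

Fix a large $w$ and put $w'=w+B$. Over the first $n$ slots, let $\mathcal A$ be the event that all partial sums of $Y$ lie in $(-w/2,w/2)$. Let $\mathcal B$ be the event that all interval sums of $X$ are at least $-w'$. Then $\Pr(\mathcal A)\le\Pr(\mathcal B)$.

The actual probability of a path of $X$ is its tilted probability times $(m(s_*)s_*^{-\hat\alpha})^n\exp(-|\theta|\sum X)$, and likewise for $Y$. For the access path this holds up to a factor $\exp(\pm C\delta n)$, since its parameter is $\eta-\delta$. Therefore

$$
\exp(-|\theta|w/2)\,\widetilde{\Pr}(\mathcal A)\le\exp(C\delta n)\,\tilde{\mathbb E}\Big[\exp\Big(-|\theta|\sum X\Big);\mathcal B\Big]. \tag{12}
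$$

We estimate both sides with one family of test functions. Let $U$ be bounded and centered, with variance $\sigma^2>0$. The function $\mathbb E[\exp(\lambda U)\sin(\omega U)]/\omega$ is analytic in $(\lambda,\omega)$ and even in $\omega$. At the origin it vanishes and has $\lambda$-derivative $\sigma^2$. For small $\omega$ it therefore has a zero $\lambda=O(\omega^2)$. Then $\varphi(v)=\exp(\lambda v)\cos(\omega v)$ satisfies

$$
\mathbb E\varphi(v+U)=\chi_U(\omega)\varphi(v),\qquad \chi_U(\omega)=1-\tfrac12\sigma^2\omega^2+O(\omega^4). \tag{13}
$$

For the left side of (12), take $U=Y$ and $\omega=\pi/w$, with $w\ge d$. The function $\varphi$ is positive on $(-w/2,w/2)$ and nonpositive wherever a step leaving this interval can land. Iterating (13) gives $\tilde{\mathbb E}[\varphi(\sum Y);\mathcal A]\ge\chi_Y^n$. Thus $\widetilde{\Pr}(\mathcal A)\ge c'\chi_Y^n$, with $c'>0$ independent of $n$.

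For the right side, take $U=X$, $R=d+2/|\theta|$ and $\omega=\pi/(w'+2R)$. Define

$$
v_0=w'/2,\qquad v_{t+1}=\min\{v_t+X_t,\,w'/2\},\qquad O_t=v_t+X_t-v_{t+1}.
$$

On $\mathcal B$ we have $|v_t|\le w'/2$ throughout, and $\sum X\ge\sum O_t-w'$. The function $\varphi$ is positive for $|v|\le w'/2+d$. On $[w'/2,w'/2+d]$, the inequality $\cot x\le1/x$ gives

$$
(\log\varphi)'\ge\lambda-\frac1{R-d}\ge-|\theta|
$$

for large $w$. Hence $\exp(-|\theta|O_t)\varphi(v_{t+1})\le\varphi(v_t+X_t)$. Iterating (13), and discarding paths that fall below $-w'/2$, bounds the expectation in (12) by $C'\chi_X^n$, with $C'$ independent of $n$.

Taking $n$-th roots in (12) and letting $n\to\infty$ yields

$$
\chi_Y(\pi/w)\le\exp(C\delta)\,\chi_X\big(\pi/(w+B+2R)\big).
$$

Put $w=N'(B+2R)$, where $N'$ is a large constant independent of $B$ and $\delta$. Then

$$
C\delta\ge\frac{\pi^2}{2w^2}\left(\Big(\frac{N'}{N'+1}\Big)^2\sigma_X^2-\sigma_Y^2\right)-O(w^{-4})\ge\frac{c}{(B+2R)^2}.
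$$

This proves the lower bound for small $\delta$. ∎

## V. Stability Analysis

### A. Approximate Emulation

Stability needs only the one-sided bound (4) with small $\epsilon$. The obvious policy, which follows $z$ whenever energy is available, need not provide it. Suppose $e\equiv1/2$. After the battery has been drained, every silence in the pattern "silent, transmit, silent, transmit, …" is forced. The likelihood ratio of this pattern grows like $(1-\alpha)^{-n/2}$ for every $B$.

We instead keep the sensor silent when $b[t]<1$, and otherwise let it transmit with probability

$$
\frac{z(h[t])}{\alpha+(1-\alpha)\exp\big(\beta(b[t])\big)},\qquad \beta(b)=\Theta\exp(-\kappa b). \tag{14}
$$

As in [1], $\beta$ is an energy price read from the battery level. Here it shifts the log-odds of access, and it is exponential in $b$, like the queue weights of [16]. This policy does not observe the source state.

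**Theorem 6 (Approximate Emulation).**

*(a) If $\alpha<\eta^-$, there are $\Theta,\kappa,C,C_1>0$, depending only on the source and on $\alpha$, such that for every $B\ge1$ the policy (14) satisfies (4) with $\epsilon=C_1\exp(-\kappa B)$.*

*(b) If $\alpha>\eta$ or $\bar z>\zeta$, there is $c'>0$ such that, for small $\epsilon$, every $\epsilon$-emulation needs $B\ge c'\log(1/\epsilon)$.*

*(c) If $\alpha>\eta^-$, then for small $\epsilon$ no capacity allows $\epsilon$-emulation.*

*Proof.* (a) For $s=\exp(-\beta)\le1$ we have

$$
m(s)\le1-\eta^-(1-s)=\ell(s)-(\eta^--\alpha)(1-s).
$$

Choose $\Theta$ with $\eta^-(1-\exp(-\Theta/2))>\alpha$. Then some $c_0>0$ satisfies

$$
m(s)\exp(c_0\beta)\le\ell(s)\ \text{ for }\beta\in[0,\Theta],\qquad m(s)\exp(c_0\beta)\le1-\alpha\ \text{ for }\beta\in[\Theta/2,\Theta]. \tag{15}
$$

Take $\kappa\le\log2$, so that $\beta(b)\ge\Theta/2$ for $b<1$. For all $b\ge0$, define

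$$
W(b,j)=\exp\big(\beta(b)/\kappa\big)\,r_j\big(\exp(-\beta(b))\big).
$$

Let $d=\max\{1,\max\mathsf e\}$. Fix $b$, and write $\beta=\beta(b)$ and $s=\exp(-\beta)$. If $b'\ge0$ and $|b'-b|\le d$, then

$$
\beta(b')/\kappa=\beta/\kappa-\beta\,(b'-b)+O(\kappa\beta),\qquad \beta(b')-\beta=O(\kappa\beta).
$$

Each function $x\mapsto\log r_l(\exp(-x))$ is Lipschitz on $[0,\Theta]$. We can therefore fix $\kappa$ so small that

$$
W(b',l)\le\exp(\beta/\kappa+c_0\beta)\,s^{b'-b}\,r_l(s). \tag{16}
$$

Also, $|\partial_b\log W|=O(\beta(b))$. Replacing $b'\in[B,B+d]$ by $B$ thus multiplies $W$ by at most $\exp(\epsilon)$, where $\epsilon=C_1\exp(-\kappa B)$.

Write $W_t=W(b[t],\xi[t])$. Let $\mathcal F_t$ be the history just before $h[t]$ is drawn, including $\xi[t]$. With $b=b[t]$, (16) and $Kr=mr$ give

$$
\mathbb E[W_{t+1}\mid\mathcal F_t,o[t]]\le\exp(\epsilon)\,s^{-a[t]}\,m(s)\exp(c_0\beta)\,W_t.
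$$

If $b\ge1$, the conditional law of $o[t]$ has density $s^{a[t]}/\ell(s)$ with respect to $Q$. If $b<1$, the density is $1/(1-\alpha)$ at the idle symbol and zero elsewhere. In both cases (15) gives, for every function $\varphi\ge0$,

$$
\mathbb E[\varphi(o[t])W_{t+1}\mid\mathcal F_t]\le\exp(\epsilon)\,W_t\int\varphi\,dQ.
$$

This also holds when $\varphi$ depends on earlier signals. Iterating backwards over a window proves (4) with $C=\sup W/\inf W$. This ratio is finite and independent of $B$.

(b) Take $c$ from Lemma 1 and $n=\lceil c(B+1)\rceil$. By (4), the relative entropy of $\mathcal L_{0,Jn}$ with respect to $Q^{Jn}$ is at most $\log C+\epsilon Jn$. The reference measure is a product, so this entropy is at least the sum of the relative entropies of the $J$ blocks. By Lemma 1 and Pinsker's inequality, each block contributes at least $2\exp(-2cn)$. Letting $J\to\infty$ gives $\epsilon\ge2\exp(-2cn)/n$, which implies the claim.

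(c) Choose $s<1$ with $m(s)>\ell(s)$. By (4) and the first inequality in (7), $C_s^{-1}s^Bm^n\le C\exp(\epsilon n)\ell^n$ for all $n$. Hence $\epsilon\ge\log(m/\ell)>0$. ∎

Apart from cases of equality, there are thus three regimes as $\epsilon\to0$:

| Rule | Least capacity |
|---|---|
| $\alpha<\eta$ and $\bar z<\zeta$ | bounded, and exact emulation is possible |
| $\alpha<\eta^-$, with $\alpha>\eta$ or $\bar z>\zeta$ | of order $\log(1/\epsilon)$ |
| $\alpha>\eta^-$ | none suffices |

### B. Stability of the Control Loops

**Theorem 7 (Stability).** *Suppose that $\alpha_i<\eta_i^-$ for all $i$, and let $\delta\in(0,1)$. There are capacities $B_i=O(1+\log(M/\delta))$ and a constant $C$ with the following property. Under the policies (14), every plant certified at a rate $\rho_i$ with $\tilde\rho_i:=\rho_i\exp(\delta)<1$ satisfies*

$$
\mathbb EV_i(x_i[t])\le C\tilde\rho_i^{\,t}\,V_i(x_i[0])+\frac{C\operatorname{tr}(P_i\Sigma_i)}{1-\tilde\rho_i}.
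$$

*The constant implicit in $B_i$ depends only on source $i$ and on $\alpha_i$. Given the rules and $\delta$, the policies, the capacities and $C$ do not depend on the plants.*

*Proof.* Apply Theorem 6(a) with $\epsilon\le\delta/M$. The sensors are independent. So over any $n$ slots, the joint law of their on-air signals is at most $C\exp(\delta n)$ times the memoryless law. The same bound holds for the receptions.

Let $\Phi$ be the transition matrix of plant $i$ over such a window. With i.i.d. receptions, (2) gives $\mathbb E[\Phi^TP_i\Phi]\preceq\rho_i^nP_i$. Since $x^T\Phi^TP_i\Phi x\ge0$ for every $x$, under (14) we obtain

$$
\mathbb E[\Phi^TP_i\Phi]\preceq C\tilde\rho_i^{\,n}P_i.
$$

Expand $x_i[t]$ in the initial state and the noise terms. The noise is independent of the receptions, so the cross terms vanish. Summing the geometric series gives the bound. ∎

The design problem of [1] can therefore be kept, with $\mathbb Ee_i$ replaced by any number below $\eta_i^-$, and its solution implemented through (14). The next result shows that no larger threshold works for all plants and links.

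**Proposition 8.** *Consider a scalar plant with noise variance $\Sigma>0$ and $A_c^2=sA_o^2$, where $0<s<1$. If $A_o^2m(s)>1$, then $\mathbb Ex[t]^2\to\infty$ for every capacity and every causal policy, including policies that observe the plant state.*

*Consequently, on an ideal link ($M=1$, $q\equiv1$), every rule with $\alpha>\eta^-$ certifies a plant that no causal policy stabilizes in mean square.*

*Proof.* Put $U_t=x[t]^2s^{b[t]}r_{\xi[t]}(s)$. Condition on the history up to and including $\gamma[t]$, and omit the time index. Using $b[t+1]\le b-a+e$ and $\gamma\le a$, the conditional mean of $U_{t+1}$ is at least

$$
(A_o^2s^{\gamma}x^2+\Sigma)\,s^{b-a}\,m(s)\,r_\xi(s)\ge A_o^2m(s)\,U_t.
$$

Also, $\mathbb EU_1>0$ and $U_t\le x[t]^2\max_jr_j(s)$. This proves the first claim.

If $\alpha>\eta^-$, choose $s<1$ with $m(s)>\ell(s)$, and then $\rho\in(\ell/m,1)$. The plant with $A_o^2=\rho/\ell$ and $A_c^2=sA_o^2$ satisfies (2) with equality at $p=\alpha$. It also satisfies $A_o^2m>1$. ∎

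## VI. Numerical Results

All values below come from closed-form calculations with i.i.d. harvesting.

### A. An Exact Policy

Let $e=1/2$ with probability $24/25$, and $e=3/2$ otherwise. With $s=y^2$,

$$
\psi=\frac{25+y+y^2}{25(1+y)},\qquad \eta=0.36,\qquad \zeta=\frac{2\sqrt{24}}{25}\approx0.392,\qquad \eta^-=\mathbb Ee=0.54.
$$

The infimum is attained at $s_*=16$, so Theorem 5 applies.

For $z\equiv1/5$, a certificate is $f=(5+y)/6$ and $g=\ell f$. The sensor transmits whenever its virtual level is at least $1$. After harvesting, it lowers level $2$ to level $1$, and lowers level $1/2$ to level $0$ with probability $5/6$.

The levels $0,\frac12,1,\frac32$ then have probabilities $(20,4,5,1)/30$. Whether or not the sensor transmits, the remaining level is $0$ or $1/2$ with odds $5:1$. A battery of capacity $3/2$ thus produces exactly independent transmissions at rate $1/5$. Without accumulating energy across slots, the rate could not exceed $1/25$.

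For larger constant rules, take $f$ proportional to (11) and $g=\ell f$. Here $\cos\phi=(\alpha-0.04)/(0.4\sqrt{1-\alpha})$, and capacity $\lceil\pi/\phi\rceil/2$ suffices:

| $\alpha$ | 0.2 | 0.3 | 0.35 | 0.359 |
|---|---|---|---|---|
| Sufficient capacity | 1.5 | 2.5 | 6 | 18 |

### B. Smooth and Bursty Sources

If $e\le1$ always, then $s^e\le1-e+es$, which gives $\eta^-=\mathbb Ee$. For such sources, Theorem 7 justifies the strict form of the mean constraint in [1]. On the other hand, letting $s\to\infty$ shows that $\eta=\Pr(e=1)$. Exact emulation is therefore impossible if no single slot ever pays for a packet.

Now let $e=3$ with probability $1/6$, and $e=0$ otherwise. The mean is $0.5$, as in the simulations of [1], but $\eta^-=1/6$. The first plant simulated there has $A_o=1.1$ and $A_c=0.15$, so $A_o^2m(s)\ge1.21\cdot5/6>1$. By Proposition 8, no causal policy and no capacity stabilize it in mean square with this source.

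## VII. Conclusions

A battery need not leave any trace of its memory on the channel. For independent finite-state Markov sources, exact emulation of memoryless random access is possible below the thresholds $\eta$ and $\zeta$, and impossible above either. Below the threshold $\eta^-$, a logarithmic battery transfers every certificate (2) to the harvesting network with an arbitrarily small loss of rate.

We have not treated equality at the thresholds or sources that are correlated across sensors. The exact policy also needs the exact source law. Finally, on a lossy link it is weaker to require only the receptions to be i.i.d., and for that requirement Theorem 4 gives a sufficient condition only.
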